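# An Exact Frequency-Domain Criterion for Learning Nash Equilibria of Stable Linear-Quadratic Mean-Field Games by Swap-Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents who play an ergodic linear-quadratic mean-field game along one trajectory, each with an arbitrary learning rule, and ask when small individual regret forces Nash play. We assume that the Nash pair is unique, that the mean-field state is stable under the Nash policy, and that second moments grow sublinearly in time. Error is measured in time-averaged mean square, and swap regret is measured against contractive causal filters of an agent's own policy intercepts. In all dimensions, we prove that vanishing swap regret forces convergence if and only if an explicit transfer function $G$ admits a causal multiplier.

For scalar actions, this means that the Nyquist curve of $G$ avoids the ray $[1,\infty)$. If this curve misses the point $1$ and crosses the ray only transversally, we determine the worst-case error of large populations with regret $\varepsilon$ against all deviations based on an agent's own history. It is of order $\varepsilon$ if there is no crossing, and of order $\sqrt\varepsilon$ if there are crossings and all go downward. If one crossing goes upward, it stays positive even as the regret vanishes. The last two lower bounds use agents with correlated private signals.

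## 1 Introduction

Mean-field games (Huang et al., 2006; Lasry and Lions, 2007) describe large populations whose members interact through an aggregate. Their Nash equilibria are useful predictions to the extent that agents who learn by themselves end up playing them.

Fu, Yang, Chen and Wang (2019) study this question for ergodic linear-quadratic games in which the population mean enters the dynamics. They prove that a nested actor-critic method converges under a contraction assumption, and they interpret the result as describing a population of self-interested learners. In their analysis, everyone runs the same algorithm and the mean-field state is frozen while best responses are learned. In an actual population, the rules differ and the mean-field state moves at every step. This leaves open the question behind their interpretation: *in which games does every population of good single-agent learners reach the Nash equilibrium?*

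Their model makes the question precise. To one agent, the mean-field state is an additive drift. The agent therefore faces an online control problem with disturbances, and its learning can be judged by its regret. We show that the consequences of small regret are governed by a rational matrix function $G(z)$, which maps an oscillation of the population's actions to the best response to it.

Our results concern games with a unique Nash pair and a stable mean-field state under Nash play, and populations with sublinearly growing second moments.

1. **An exact criterion (Theorem 4.1).** Vanishing swap regret, in the sense of Definition 2.4, forces the time-averaged squared error to zero if and only if some causal filter $D$ satisfies $\operatorname{Re}D\succ0$ and $\operatorname{Re}[D^*(I-G)]\succ0$ on the unit circle. The error is then linear in the regret, up to finite-population and finite-horizon terms.

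2. **A trichotomy for scalar actions (Theorem 4.2).** The state dimension is arbitrary, and the curve $G(e^{\mathrm i\lambda})$ is assumed to miss $1$ and to cross $[1,\infty)$ only transversally. For large populations with regret $\varepsilon$ against all deviations based on own states and actions, the worst-case error is as follows.

| Crossings of $[1,\infty)$ | Worst-case error |
|---|---|
| none | $\Theta(\varepsilon)$ |
| some, all downward | $\Theta(\sqrt\varepsilon)$ |
| at least one upward | positive even at $\varepsilon=0$ |

3. **A learner (Corollary 4.3).** A simple rule, which uses the agent's own matrices but nothing about the interaction, reaches error $\tilde O(T^{-1/2})+O(1/N)$ over $T$ steps of self-play whenever the criterion holds.

Convergence of the fixed-point iteration of Fu et al. is neither necessary nor sufficient for the criterion. Example 4.4 gives a game where that iteration diverges although the criterion holds. It also gives a game where the iteration terminates in two steps, yet a population with vanishing regret fluctuates forever.

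**Related Work.** The convergence guarantees we know for such games concern particular algorithms under sufficient conditions. These conditions include contraction (Fu et al., 2019; uz Zaman et al., 2020, 2022; Chu et al., 2026) and potential or monotone structure (Plank and Zhang, 2026; Bai et al., 2026).

Regret minimization leads to correlated or coarse correlated equilibria (Hart and Mas-Colell, 2000; Muller et al., 2022). Campi et al. (2026) raise the question of when it leads to a mean-field Nash equilibrium. Campi et al. (2023) construct coarse correlated equilibria of linear-quadratic mean-field games. They leave aside dynamics that depend on the mean field, because a deviating agent can then learn from its own state. This effect is what produces our square-root regime.

In static games, potential or monotone structure makes the correlated equilibrium unique (Neyman, 1997; Ui, 2008). For constant scalar $G$, the threshold $G=1$ appears in Bergemann and Morris (2013). Fluctuations sustained by private signals are studied by Benhabib et al. (2015) and Acharya et al. (2021). Chahrour and Ulbricht (2023) describe dynamic equilibria across information structures by orthogonality conditions like those in our lower bounds. The determinacy test of Onatski (2006) is a winding number, which counts crossings with signs. In Theorem 4.2, crossings of opposite directions do not cancel.

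Several of our tools are classical. Multipliers, including the device of halving the phase, come from absolute stability theory (Brockett and Willems, 1965; Zames and Falb, 1968). The separation argument is in the spirit of Hart and Schmeidler (1989). Regret under fixed disturbances follows Agarwal et al. (2019), and its reduction to prediction follows Foster and Simchowitz (2020). Algorithm 1 adapts the reduction of Gordon et al. (2008). To our knowledge, the exact criterion and the trichotomy are new.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. For a complex matrix $Y$, the conjugate transpose is $Y^*$ and $\operatorname{Re}Y=(Y+Y^*)/2$. On $K,b,\mu,w$, a star marks the equilibrium value. The average of $y^1,\dots,y^N$ is $\bar y$, and $\mathbb T$ is the unit circle.

A filter $Y(z)=\sum_{j\in\mathbb Z}Y_jz^j$ has real coefficients and acts by $(Yy)_t=\sum_jY_jy_{t+j}$. It is *stable* if its coefficients decay exponentially in $|j|$. It is *causal* if it has no positive powers of $z$, and *strictly causal* if it has only negative powers. Constants $c,C>0$ depend only on the game unless stated otherwise.

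## 2 Linear-Quadratic Mean-Field Game

**Problem 2.1 ($N$-Agent LQ-MFG).** Agent $i$ has state $x^i_t\in\mathbb R^m$ and action $u_t^i\in\mathbb R^k$, with
$$x^i_{t+1}=Ax^i_t+Bu^i_t+w^i_t,\qquad w^i_t=\overline A\bar x_t+d+\omega^i_t .$$
The noises $\omega^i_t\sim\mathcal N(0,\Psi)$ are independent. The agent minimizes the long-run average of $(x^i_t)^\top Qx^i_t+(u^i_t)^\top Ru^i_t+\bar x_t^\top\overline Q\bar x_t$.

Throughout, $Q,R,\Psi\succ0$ and $(A,B)$ is stabilizable. Let $X$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$. After a linear change of action coordinates, $R+B^\top XB=I$. Define
$$K^*=B^\top XA,\qquad A_*=A-BK^*,\qquad F=A_*+\overline A,$$
$$L(z)=\sum_{j\ge0}L_jz^j=-B^\top(I-zA_*^\top)^{-1}X .$$
Under a constant drift $w$, the optimal policy is $u=-K^*x+L(1)w$. A Nash equilibrium pair in the sense of Fu et al., without exploration noise, is therefore a state $\mu^*$ and a policy $u=-K^*x+b^*$ such that
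$$w^*=\overline A\mu^*+d,\qquad b^*=L(1)w^*,\qquad \mu^*=A_*\mu^*+Bb^*+w^* .\tag{2.1}$$

**Assumption 2.2.** The system (2.1) has a unique solution, and $\rho(F)<1$.

When all agents use the Nash policy, $\bar x_{t+1}-\mu^*=F(\bar x_t-\mu^*)+\bar\omega_t$. So $\rho(F)<1$ says exactly that Nash play keeps the variance of a finite population bounded. Assumption 2.2 is in force from now on.

**Definition 2.3 (Population).** A population consists of $N$, a horizon $T$, and square-integrable initial states and actions adapted to a filtration $(\mathcal F_t)$. The vector $(\omega^i_t)_{i\le N}$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. The *intercept* of agent $i$ is $b^i_t=u^i_t+K^*x^i_t$. We set
$$\mathrm{Err}=\frac1{NT}\sum_{i}\sum_{t<T}\mathbb E|b^i_t-b^*|^2,\qquad \mathrm{Err}_{\rm mf}=\frac1T\sum_{t<T}\mathbb E|\bar x_t-\mu^*|^2,$$
$$\beta=1+\max_{t<T}\frac1N\sum_i\mathbb E\big(|x^i_t|^2+|u^i_t|^2\big),\qquad \delta=\frac1N+\frac\beta T .$$

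Agents may use different rules, model-free or not, and may share randomness. The intercept is only a change of variables, so they need not know $K^*$. The quantity $\mathrm{Err}$ compares each action taken with the action that the Nash policy prescribes in the same state. We have $\delta\to0$ when $N\to\infty$ and $\beta=o(T)$.

A *deviation* gives each agent square-integrable intercepts $b'_t$ that are functions of its own history $(x_0,u_0,\dots,x_t,u_t)$. We replay it against the same disturbances:
$$x'_0=x_0,\qquad u'_t=-K^*x'_t+b'_t,\qquad x'_{t+1}=Ax'_t+Bu'_t+w_t .$$
Its cost is
$$\mathcal C(b')=\sum_{t<T}\big(x_t'^\top Qx'_t+u_t'^\top Ru'_t\big)+x_T'^\top Xx'_T .$$
The term in $\overline Q$ is unchanged by the replay and is omitted. Let
$$\mathrm{Gain}(b')=\frac1{NT}\sum_i\mathbb E\big[\mathcal C^i(b^i)-\mathcal C^i(b'^i)\big].$$

**Definition 2.4 (Regret).** For a class $\mathcal D$ of deviations, $\mathrm{Reg}(\mathcal D)=\max\{0,\sup_{\mathcal D}\mathrm{Gain}\}$. For $\kappa\ge1$ we use three classes $\mathcal S_\kappa\subset\mathcal L_\kappa\subset\mathcal A$.

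- The class $\mathcal A$ contains all deviations.
- The *linear* class $\mathcal L_\kappa$ contains the deviations
$$b'_t=\theta+\sum_{j=0}^t\Phi_jb_{t-j}+\sum_{j=1}^t\Gamma_jw_{t-j},\qquad|\theta|\le\kappa,\quad\|\Phi_j\|_2,\|\Gamma_j\|_2\le\kappa e^{-j/\kappa},$$
with the same coefficients for all agents. We write $\Phi(z)=\sum_j\Phi_jz^{-j}$ and $\Gamma(z)=\sum_j\Gamma_jz^{-j}$.
- The *swap* class $\mathcal S_\kappa$ contains those with $\Gamma=0$ and $\|\Phi(z)\|_2\le1-1/\kappa$ on $\mathbb T$.

Taking $\Phi=0$ and $\Gamma=0$ gives ordinary regret against the policy $u=-K^*x+\theta$. A bound on every agent's expected regret per step bounds $\mathrm{Reg}$. For fixed $\kappa$, dropping the terminal cost changes the regret against $\mathcal S_\kappa$ or $\mathcal L_\kappa$ by $O(\beta/T)$.

## 3 Mean-Field Regret Minimization

### 3.1 Transfer Function and Causal Multipliers

Define the stable filters
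$$V(z)=(zI-F)^{-1}B,\qquad U=\overline AV,\qquad G=LU,\qquad W=I-G .$$
The filter $U$ carries past average intercepts to the present drift, and $L$ carries present and future drifts to the best intercept. Their product is
$$G(z)=-B^\top(I-zA_*^\top)^{-1}X\overline A(zI-F)^{-1}B .$$
Eliminating $\mu^*$ shows that (2.1) has a unique solution exactly when $W(1)$ is invertible.

**Definition 3.1 (Causal Multiplier).** A causal multiplier is a stable causal $k\times k$ filter $D$ such that
$$\operatorname{Re}D(z)\succ0,\qquad\operatorname{Re}\big[D(z)^*W(z)\big]\succ0\qquad\text{for all }z\in\mathbb T .$$

By truncation, $D$ may be taken to be a polynomial in $z^{-1}$. For each degree, the conditions are linear matrix inequalities in its coefficients.

**Proposition 3.2.** If the numerical range of $G(z)$ avoids $[1,\infty)$ for every $z\in\mathbb T$, a causal multiplier exists. If $G(z)$ has an eigenvalue in $[1,\infty)$ for some $z\in\mathbb T$, none exists. In particular, for $k=1$ a causal multiplier exists if and only if $G(\mathbb T)\cap[1,\infty)=\emptyset$.

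The proof is in §C.1. The first condition covers both the small-gain case $\sup_{\mathbb T}\|G\|_2<1$ and the monotone case $\operatorname{Re}G\prec I$.

### 3.2 Regret as a Quadratic Form

Let $v^i_t=b^i_t-b^*$ for $0\le t<T$, and $v^i_t=0$ at other times. Put
$$\Delta^i=v^i-G\bar v,\qquad\langle y,y'\rangle_T=\frac1{NT}\sum_i\sum_{0\le t<T}\mathbb E\big[(y^i_t)^\top y'^i_t\big],$$
and let $\|\cdot\|_T$ be the associated norm. Thus $\mathrm{Err}=\|v\|_T^2$.

**Proposition 3.3.**

(i) For any disturbances, $\mathcal C(b')-\sum_{t<T}|b'_t-q_t|^2$ does not depend on $b'$, where $q_t=\sum_{0\le j<T-t}L_jw_{t+j}$.

(ii) For every population there are processes $r,r'$ with $\|r\|_T^2+\|r'\|_T^2\le C\delta$ such that
$$w^i-w^*=U\bar v+\omega^i+r'\quad\text{on }[0,T),\tag{3.1}$$
and such that every deviation $b-y$ satisfies
$$\mathrm{Gain}(b-y)=2\langle y,\Delta-r\rangle_T-\|y\|_T^2 .\tag{3.2}$$
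Moreover, $\mathrm{Err}_{\rm mf}\le C(\mathrm{Err}+\delta)$.

The proof is in §C.2.

### 3.3 A Swap-Regret Actor

The following rule performs gradient descent on an affine map of intercepts and plays the fixed point of that map. It uses $A,B,Q,R$ and the agent's own states. It does not use $\overline A$, $d$, $N$, or the mean-field state.

**Algorithm 1 (Swap-Regret Actor).**

*Input:* a horizon $T$ and $\kappa\ge1$. Let $\mathcal V=\{(\Theta,\theta):\|\Theta\|_2\le1-1/\kappa,\ |\theta|\le\kappa\}$ and $(\Theta_0,\theta_0)=0$.

For $t=0,\dots,T-1$:

1. **Action:** set $b_t=(I-\Theta_t)^{-1}\theta_t$ and play $u_t=-K^*x_t+b_t$.
2. **Gradient estimate:** set $g_t=b_t-L(1)(x_{t+1}-Ax_t-Bu_t)$.
3. **Actor update:** let $(\Theta_{t+1},\theta_{t+1})$ be the Euclidean projection of $(\Theta_t,\theta_t)-T^{-1/2}(g_tb_t^\top,g_t)$ onto $\mathcal V$.

**Proposition 3.4.** For every disturbance sequence and every $b'\in\mathcal S_\kappa$, Algorithm 1 satisfies
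$$\mathcal C(b)-\mathcal C(b')\le\mathrm{poly}(\kappa)\,\Omega\sqrt T,\qquad\Omega=1+\frac1T\sum_{t<T}|w_t|^2 .$$

The proof is in §C.3.

## 4 Global Convergence Results

**Theorem 4.1 (Exact Criterion).** Under Assumption 2.2, the following are equivalent.

(i) A causal multiplier exists.

(ii) There are $\kappa,C$ such that every population satisfies $\mathrm{Err}\le C\big(\mathrm{Reg}(\mathcal S_\kappa)+\delta\big)$.

(iii) Every sequence of populations with $\delta\to0$, and with $\mathrm{Reg}(\mathcal S_\kappa)\to0$ for each $\kappa$, has $\mathrm{Err}\to0$.

(iv) There is $C$ such that every population satisfies $\mathrm{Err}\le C\big(\mathrm{Reg}(\mathcal A)+\delta\big)$.

The proof is in §B.1.

By (iv), no larger class of deviations within $\mathcal A$ restores a linear bound when the criterion fails. A larger class may still restore convergence, and for scalar actions we determine when it does.

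Let $k=1$. A *crossing* is a point $e^{\mathrm i\lambda}$ at which $G\in(1,\infty)$. It is *upward* if $\frac{d}{d\lambda}\operatorname{Im}G(e^{\mathrm i\lambda})>0$, and *downward* if this derivative is negative. Let $\mathcal E(\varepsilon)$ be the supremum of $\limsup\mathrm{Err}$ over all sequences of populations with $\delta\to0$ and $\limsup\mathrm{Reg}(\mathcal A)\le\varepsilon$.

**Theorem 4.2 (Trichotomy).** Let Assumption 2.2 hold with $k=1$. Suppose that $G\ne1$ on $\mathbb T$ and that every crossing is upward or downward.

(a) If there is no crossing, then $\mathcal E(\varepsilon)=\Theta(\varepsilon)$ as $\varepsilon\to0$.

(b) If there are crossings and all are downward, then $\mathcal E(\varepsilon)=\Theta(\sqrt\varepsilon)$ as $\varepsilon\to0$. Linear deviations suffice for the upper bound: there are $\kappa,C$ such that every population with $\mathrm{Reg}(\mathcal L_\kappa)+\delta\le1$ satisfies
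$$\mathrm{Err}\le C\big(\mathrm{Reg}(\mathcal L_\kappa)+\delta\big)^{1/2}.$$

(c) If some crossing is upward, then $\mathcal E(0)>0$. More precisely, for all large $N$ and all $T$ there is a population with
$$\beta\le C,\qquad\mathrm{Reg}(\mathcal A)\le C\Big(\frac1N+\frac1T\Big),\qquad\min\{\mathrm{Err},\mathrm{Err}_{\rm mf}\}\ge c .$$

The proof is in §B.2. The populations in the lower bounds start in steady state. Each agent applies a fixed linear feedback to its own past and adds an exogenous Gaussian signal. In (b) and (c), these signals are correlated across agents.

**Corollary 4.3 (Convergence of Algorithm 1).** Suppose that Assumption 2.2 holds, that a causal multiplier exists, and that the initial second moments are bounded by a fixed constant. If all agents run Algorithm 1 with $\kappa=\log T$, then for all large $T$ and all $N$,
$$\mathrm{Err}+\mathrm{Err}_{\rm mf}\le\frac{\mathrm{poly}(\log T)}{\sqrt T}+\frac CN .$$

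*Proof.* The algorithm ensures $|b_t^i|\le\kappa^2$. Since $F$ and $A_*$ are stable, $\beta$ and $\mathbb E\Omega$ are at most $\mathrm{poly}(\kappa)$. For large $T$, the class $\mathcal S_{\log T}$ contains the class in Theorem 4.1(ii). Combine that bound with Propositions 3.3 and 3.4. ∎

**Example 4.4.** Every real polynomial $\sum_{j=0}^na_jz^j$ occurs as $G$. Take $m=n+2$, $Ae_j=e_{j+1}$ for $j<m$, $Ae_m=0$, $B=e_1$, $Q=I/(2m)$ and $R=1/2$. Then $K^*=0$, and $X$ is diagonal with entries $X_j=(m+1-j)/(2m)$. Also $L(z)=-\sum_{j<m}X_{j+1}z^je_{j+1}^\top$. Choose
$$\overline A=-\sum_{j=0}^na_jX_{j+2}^{-1}\,e_{j+2}e_1^\top .$$
Then $F$ is nilpotent, $U=\overline Ae_1/z$, and $G=\sum_ja_jz^j$.

The fixed-point map of Fu et al. is $\Lambda(\mu)=(I-A_*)^{-1}(BL(1)+I)(\overline A\mu+d)$. In this family, its linear part has rank at most one and trace $G(1)$.

- Let $W=(1+0.9z)^2$. Then $G(1)=-2.61$, so iterating $\Lambda$ diverges from generic starting points. Also, $\operatorname{Re}W$ changes sign on $\mathbb T$. Nevertheless, $D=1+0.9/z$ is a causal multiplier, and case (a) holds.
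- Let $W=(1+0.9z)^3/1.9^3$. Then $G(1)=0$, so $\Lambda\circ\Lambda\equiv\mu^*$. Moreover, $W$ has winding number zero. But $\arg W$ increases from $0$ to $3\arcsin0.9>\pi$, which gives an upward crossing. Case (c) holds.

For case (b), take $m=2$, $A=0$, $B=e_1$, $R=1/2$, $Q=\frac14\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $\overline A=-8e_2e_1^\top$. Then $G=2/z$, whose only crossing is downward.

## 5 Conclusion

For linear-quadratic mean-field games with a unique and stable Nash pair, a causal multiplier is exactly what makes vanishing swap regret imply Nash play. For scalar actions and nondegenerate Nyquist curves, the directions of the crossings determine how much error a given regret permits.

The lower bounds show what a regret guarantee cannot exclude. They do not say that a particular algorithm fails. They concern deviations based on own states and actions, and deviations that observe the mean-field state may lead to a different criterion. Algorithm 1 needs the agent's own matrices, and its guarantee against arbitrary disturbances covers only the swap class. We have not extended the trichotomy to vector actions or to tangential crossings.

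## A Notations in the Appendix

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the versions of $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ in which $t$ ranges over $\mathbb Z$, with the same factor $1/(NT)$. Except in the stationary constructions, $v$, $\omega$, $r'$ and $w-w^*$ are extended by zero outside $[0,T)$.

Let $\tilde v^i=v^i-\bar v$, so that $\Delta=\tilde v+W\bar v$. Filters of $\tilde v$ are orthogonal to filters of $\bar v$, because $\sum_i\tilde v^i=0$.

Let $Y$ be a stable filter. By Minkowski's inequality, $N^{-1}\sum_i\mathbb E|(Yv^i)_t|^2$ is $O(\beta)$ and decays exponentially with the distance from $t$ to $[0,T)$. The same is true of $Y\bar v$. Hence, with constants that may depend on $Y$,
$$\|Yv\|^2-\|Yv\|_T^2\le C\delta,\qquad\|\Delta\|^2-\|\Delta\|_T^2\le C\delta .\tag{A.1}$$

Integrals without a stated measure are over $\mathbb T$ with normalized arc length. The cross-spectrum of centered stationary processes is defined by $\mathbb E[y_ty'^\top_{t-j}]=\int z^j\,dS_{yy'}$. A matrix measure on $\mathbb T$ is *symmetric* if it is invariant under the reflection $z\mapsto\bar z$ combined with entrywise conjugation. Every finite symmetric positive semidefinite measure is the spectrum of a real centered stationary Gaussian process.

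The part of a Fourier series $f$ with strictly negative powers is $[f]_-$. The set of smooth functions with only strictly positive powers is $\mathcal H_+$. For $0<\tau<1$, the Poisson kernel is
$$P_\tau(z)=\sum_{j\in\mathbb Z}(1-\tau)^{|j|}z^j=\frac{1-(1-\tau)^2}{|z-(1-\tau)|^2}.$$
It satisfies $\int P_\tau=1$ and $\int|z-1|^2P_\tau=2\tau$.

## B Proofs of Theorems

### B.1 Proof of Theorem 4.1

The first lemma turns a multiplier into a profitable deviation. It is proved in §D.1.

**Lemma B.1.** Let $D$ be stable and causal, and let $\Gamma$ be stable and strictly causal. Constants may depend on both.

(i) Let $y=Dv-\Gamma(w-w^*)$ and $\eta\in(0,1]$. Then $\mathrm{Gain}(b-\eta y)$ is within $C\delta$ of the gain of the linear deviation with filters $I-\eta D$ and $\eta\Gamma$ and offset $\eta(D(1)b^*-\Gamma(1)w^*)$.

(ii) If
$$\operatorname{Re}D\succeq D^*D\quad\text{and}\quad\operatorname{Re}(D^*W)\succeq D^*D\quad\text{on }\mathbb T,\tag{B.1}$$
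then $\mathrm{Gain}(b-Dv)\ge\frac12\|Dv\|^2-C\delta$.

**Part 1: (i) implies (ii), (iii) and (iv).** After multiplication by a small positive constant, a causal multiplier $D$ satisfies (B.1). Since $D$ is invertible on $\mathbb T$, we have $D^*D\succeq cI$, and therefore
$$(I-D)^*(I-D)=I-2\operatorname{Re}D+D^*D\preceq(1-c)I .$$
So the linear deviation of Lemma B.1(i), with $\eta=1$ and $\Gamma=0$, lies in $\mathcal S_\kappa$ for some $\kappa$. The lemma gives
$$c\,\mathrm{Err}\le\|Dv\|^2\le2\,\mathrm{Reg}(\mathcal S_\kappa)+C\delta .$$
This is (ii), which implies (iii) and (iv).

**Part 2: (iii) implies (i).** We use the following alternative, proved in §D.2.

**Lemma B.2.** If there is no causal multiplier, there are symmetric positive semidefinite measures $\Sigma_0,\Sigma_1$ with $\operatorname{tr}(\Sigma_0+\Sigma_1)(\mathbb T)=1$ and
$$\int z^j\,(d\Sigma_0+W\,d\Sigma_1)=0\qquad\text{for all }j\ge0 .\tag{B.2}$$

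Suppose that (i) fails. Take mutually independent centered stationary Gaussian processes $\zeta,\xi^1,\dots,\xi^N$, independent of the noise. Let $\zeta$ have spectrum $\Sigma_1$ and each $\xi^i$ have spectrum $\Sigma_0$. Set $x^i_0=\mu^*$ and $b^i=b^*+\zeta+\xi^i$. Then $\mathrm{Err}=1$, and $\beta\le C$ by stability.

Put $\hat\Delta^i=\xi^i+W\zeta$. On $[0,T)$, it differs from $\Delta^i$ by $G\bar\xi$ and by the effect of truncating $v$. These have squared norms $O(1/N)$ and $O(1/T)$, so $\|\Delta-\hat\Delta\|_T^2\le C\delta$.

By (B.2), the centered variable $\hat\Delta^i_t$ is uncorrelated with $b^i_s$ for all $s\le t$. Thus $\langle y,\hat\Delta\rangle_T=0$ for every swap deviation $b-y$. Maximizing (3.2) over $y$ gives
$$\mathrm{Gain}(b-y)\le\|\Delta-\hat\Delta-r\|_T^2\le C\delta .$$
Letting $N,T\to\infty$ shows that (iii) fails.

**Part 3: (iv) implies (i).** Deviations in $\mathcal A$ can also use what the agent's state reveals about the mean field. The next lemma, proved in §D.3, builds populations that already use this information.

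**Lemma B.3.** Let $S_0\succ0$ and $S_1\succeq0$ be smooth symmetric densities, and let $f\in\mathcal H_+$. Define
$$M=-[WS_1U^*]_-\Psi^{-1},\qquad Z=S_0+WS_1-f,\qquad\varrho=\int\operatorname{tr}(ZS_0^{-1}Z^*).$$
Suppose that on $\mathbb T$,
$$M\Psi M^*\preceq S_0/2,\qquad\|UM\|_2\le1/2 .\tag{B.3}$$
Then for all large $N$ and all $T$ there is a stationary population with $\beta\le C'$ and $\mathrm{Reg}(\mathcal A)\le32\varrho+C'\delta$. Here $C'$ may depend on $S_0,S_1$, but not on $N,T$. The errors of this population do not depend on $T$, and as $N\to\infty$,
$$\mathrm{Err}\to\int\operatorname{tr}(S_0+S_1),\qquad\mathrm{Err}_{\rm mf}\to\int\operatorname{tr}(VS_1V^*).$$

Multiplying $(S_0,S_1,f)$ by $a>0$ multiplies $M$ and $\varrho$ by $a$. Hence (B.3) holds for every sufficiently small multiple of a given triple.

Suppose that (i) fails. Let $\Sigma_0^\tau$, $\Sigma_1^\tau$ and $f^\tau$ be the convolutions of $P_\tau$ with $\Sigma_0$, $\Sigma_1$ and $\Sigma_0+W\Sigma_1$. By (B.2), $f^\tau\in\mathcal H_+$. The function $\sigma=\operatorname{tr}(\Sigma_0^\tau+\Sigma_1^\tau)$ is positive and has integral one. Take
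$$(S_0,S_1,f)=a\,\big(\Sigma_0^\tau+\sqrt\tau\,\sigma I,\ \Sigma_1^\tau,\ f^\tau\big),$$
with $a=a(\tau)$ small enough for (B.3). Then
$$Z(z)/a=\sqrt\tau\,\sigma(z)I+\int P_\tau(z/z')\big[W(z)-W(z')\big]\,d\Sigma_1(z').$$
Since $W$ is Lipschitz, Cauchy–Schwarz bounds the squared norm of the last integral by
$$C\sigma(z)\int P_\tau(z/z')\,|z-z'|^2\,d(\operatorname{tr}\Sigma_1)(z').$$
Using $S_0\succeq a\sqrt\tau\,\sigma I$ and integrating in $z$, we obtain $\varrho\le Ca\sqrt\tau$.

As $N,T\to\infty$, the populations of Lemma B.3 have $\lim\mathrm{Err}\ge a$ and $\limsup(\mathrm{Reg}(\mathcal A)+\delta)\le Ca\sqrt\tau$. Since $\tau$ is arbitrary, (iv) fails. ∎

### B.2 Proof of Theorem 4.2

The crossings form a compact set of isolated points, so there are finitely many.

**Part 1: case (a).** Proposition 3.2 and Theorem 4.1 give the upper bound. For the lower bound, apply Lemma B.3 with $S_0=\varepsilon/32$, $S_1=0$ and $f=0$.

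**Part 2: the upper bound in (b).** Write $\varepsilon=\mathrm{Reg}(\mathcal L_\kappa)+\delta\le1$, with $\kappa$ large enough that $\mathcal L_\kappa$ contains the linear deviations used below. Let $z_1,\dots,z_n$ be the crossings. They are closed under conjugation, so
$$p(z)=\prod_{l=1}^n(1-z_l/z)=\sum_{l=0}^np_lz^{-l}$$
has real coefficients, with $p_0=1$.

*Step 1: the error concentrates at the crossing frequencies.* With principal arguments and $z=e^{\mathrm i\lambda}$, define
$$\alpha(\lambda)=\tfrac12\operatorname{Arg}W(z)-\sum_l\operatorname{Arg}(1-z_l/z).$$
At a downward crossing, $W$ is negative and $\operatorname{Im}W$ passes from negative to positive. So $\frac12\operatorname{Arg}W$ jumps by $+\pi$. The function $\operatorname{Arg}(1-z_l/z)$ also jumps by $+\pi$ at $z_l$. Apart from these jumps, both functions are real-analytic. Hence $\alpha$ extends to an odd, periodic, real-analytic function, and $\alpha=\sum_{j\ge1}\alpha_j\sin j\lambda$ with exponentially decaying $\alpha_j$.

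The stable causal filter $D=p\exp(-\sum_j\alpha_jz^{-j})$ has argument $\frac12\operatorname{Arg}W$ and modulus comparable to $|p|$. Therefore
$$\operatorname{Re}D=|D|\cos(\tfrac12\operatorname{Arg}W),\qquad\operatorname{Re}(D^*W)=|D||W|\cos(\tfrac12\operatorname{Arg}W).$$
Transversality gives $\cos(\frac12\operatorname{Arg}W)\ge c|p|$, and $|W|\ge c$ by hypothesis. A small multiple of $D$ thus satisfies (B.1), and Lemma B.1 yields
$$\|pv\|^2\le C\varepsilon .\tag{B.4}$$

*Step 2: intercepts are nearly uncorrelated with recent own noise.* Let
$$h_j=\frac1{NT}\sum_i\sum_{t\in\mathbb Z}\mathbb E[v^i_t\,\omega^i_{t-j}].$$
Adaptedness gives $h_j=0$ for $j\le0$. By (B.4) and Cauchy–Schwarz,
$$\Big|\sum_{l=0}^np_lh_{j-l}\Big|=\Big|\frac1{NT}\sum_{i,t}\mathbb E\big[(pv^i)_t\,\omega^i_{t-j}\big]\Big|\le C\sqrt\varepsilon .$$
Since $p_0=1$, induction gives $|h_j|\le C\sqrt\varepsilon$ for $1\le j\le n$.

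*Step 3: a deviation that responds to the observed drift.* By interpolation, there is a unique row vector $\Gamma(z)=\sum_{j=1}^n\Gamma_jz^{-j}$ with $\Gamma(z_l)=L(z_l)$ for all $l$. Its coefficients are real by conjugation symmetry, and $|(L-\Gamma)U|\le C|p|$ on $\mathbb T$.

Let $y=v-\Gamma(w-w^*)$. By (3.1), on $[0,T)$,
$$y=\Delta-\Gamma\omega+\big[(L-\Gamma)U\bar v-\Gamma r'\big].$$
By (B.4), the bracket has norm at most $C\sqrt\varepsilon$. In particular, $\|y\|_T\le C(1+\|v\|)$. By Step 2 and $1/N\le\varepsilon$,
$$|\langle\Gamma\omega,\Delta\rangle_T|\le\Big|\sum_j\Gamma_jh_j\Big|+|\langle\Gamma\bar\omega,G\bar v\rangle_T|\le C\sqrt\varepsilon\,(1+\|v\|).$$
By (A.1) and $|W|\ge c$, we also have $\|\Delta\|_T^2\ge c\|v\|^2-C\delta$. Together, these estimates give
$$\langle y,\Delta-r\rangle_T\ge c\|v\|^2-C\sqrt\varepsilon\,(1+\|v\|).$$
Lemma B.1(i) and (3.2) now show that, for every $\eta\in(0,1]$,
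$$2c\|v\|^2\le C\varepsilon/\eta+C\sqrt\varepsilon\,(1+\|v\|)+C\eta\,(1+\|v\|^2).$$
Choose $\eta=\eta_0\sqrt\varepsilon$ with a small constant $\eta_0$. Absorbing the terms in $\|v\|$ into the left side gives $\mathrm{Err}=\|v\|^2\le C\sqrt\varepsilon$.

**Part 3: the lower bound in (b).** Let $\gamma=-W(z_1)>0$, and take
$$S_1=\tfrac a2\big[P_\tau(z/z_1)+P_\tau(z/\bar z_1)\big],\qquad S_0=\gamma S_1,\qquad f=0 .$$
The function $\gamma+W$ is Lipschitz and vanishes at $z_1$ and $\bar z_1$. Hence
$$\varrho=\gamma^{-1}\int|\gamma+W|^2S_1\le Ca\tau .$$
To check (B.3), we sum geometric series. For every $l\in\mathbb Z$ and $z\in\mathbb T$,
$$\big|[z^lP_\tau(z/z_1)]_-\big|=\Big|\sum_{j<-l}(1-\tau)^{|j|}(z/z_1)^j\Big|\le\frac3{|z-(1-\tau)z_1|}.$$
The right side is at most $3/\tau$, and its square is at most $9P_\tau(z/z_1)/\tau$. The same bounds hold for $\bar z_1$. The Fourier coefficients of $WU^*$ are absolutely summable, so
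$$\|M\|_2\le Ca/\tau,\qquad\|M\|_2^2\le C(a/\tau)S_1 .$$
Thus (B.3) holds for all small $a$ if $\tau=C_0a$ with a large constant $C_0$.

Lemma B.3 gives populations with limiting error $(1+\gamma)a$ and limiting regret at most $Ca^2$. Taking $a=c\sqrt\varepsilon$ proves $\mathcal E(\varepsilon)\ge c\sqrt\varepsilon$.

**Part 4: case (c).** We construct a triple with $Z=0$. Near an upward crossing $e^{\mathrm i\lambda_0}$, we have $\operatorname{Re}W\le-c$ and $\operatorname{Im}W=-(\lambda-\lambda_0)\ell(\lambda)$, where $\ell$ is smooth and positive.

Let $\chi_0(s)=\exp(-1/(1-s^2))$ for $|s|<1$, and $\chi_0(s)=0$ otherwise. For small $\tau$, let $\chi$ be the periodic extension of $\chi_0((\lambda-\lambda_0)/\tau)$, with Fourier coefficients $\hat\chi_j$. Writing $s=(\lambda-\lambda_0)/\tau$, set
$$S_1=\frac{2\chi_0(s)}{\tau^2(1-s^2)^2\,\ell(\lambda)}\quad\text{for }|s|<1,\qquad S_1=0\quad\text{elsewhere}.$$
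Then $S_1$ is smooth and nonnegative, and $S_1\operatorname{Im}W=\chi'$.

Let $f=-2\sum_{j\ge1}j\hat\chi_jz^j\in\mathcal H_+$. Then $\operatorname{Im}f=\chi'$, and
$$\operatorname{Re}f=-\sum_{j\in\mathbb Z}|j|\hat\chi_jz^j=\frac1{4\pi}\int_0^\pi\frac{\chi(\lambda+t)+\chi(\lambda-t)-2\chi(\lambda)}{\sin^2(t/2)}\,dt .\tag{B.5}$$
The second equality follows termwise from $\int_0^\pi\sin^2(jt/2)/\sin^2(t/2)\,dt=\pi|j|$. Consequently,
$$S_0:=f-WS_1=\operatorname{Re}f-S_1\operatorname{Re}W$$
is real and smooth.

We claim that $S_0>0$ for small $\tau$. Where $\chi=0$, this follows directly from (B.5). On $|s|\le1$, rescaling (B.5) shows that, uniformly as $\tau\to0$,
$$\tau\operatorname{Re}f\to H(s)=\frac1\pi\int_0^\infty\frac{\chi_0(s+t)+\chi_0(s-t)-2\chi_0(s)}{t^2}\,dt .$$
Indeed, the rescaled integrands are dominated by $C\min\{1,t^{-2}\}$. The function $H$ is continuous and $H(\pm1)>0$. So there is $s_0<1$ such that $\operatorname{Re}f>0$, and hence $S_0>0$, on $s_0\le|s|\le1$ for small $\tau$. On $|s|\le s_0$, we have $S_0\ge c\tau^{-2}-C\tau^{-1}>0$. This proves the claim.

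Fix such a $\tau$. Add to $(S_0,S_1,f)$ its reflection $(S_0(\bar z),S_1(\bar z),\overline{f(\bar z)})$. This makes the densities symmetric, and it preserves $S_0+WS_1=f\in\mathcal H_+$. Then scale the triple so that (B.3) holds.

Lemma B.3 now applies with $\varrho=0$. The existence of a crossing forces $B\ne0$, so $V$ does not vanish on $\mathbb T$. Both limiting errors are therefore positive. ∎

## C Proofs of Propositions

### C.1 Proof of Proposition 3.2

Suppose that $W(z)\xi=-\gamma\xi$ with $\gamma\ge0$ and $\xi\ne0$. Then $\operatorname{Re}(\xi^*D^*W\xi)=-\gamma\operatorname{Re}(\xi^*D\xi)$, so the two inequalities of Definition 3.1 cannot both hold.

For the sufficient condition, let
$$\mathcal I(\lambda)=\big\{\alpha\in(-\pi/2,\pi/2):\operatorname{Re}\big[e^{-\mathrm i\alpha}W(e^{\mathrm i\lambda})\big]\succ0\big\}.$$
The numerical range of $W(e^{\mathrm i\lambda})$ is compact, convex and disjoint from $(-\infty,0]$. Strict separation gives an angle in $[-\pi/2,\pi/2]$ that satisfies the inequality, and a small perturbation shows that $\mathcal I(\lambda)\ne\emptyset$.

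Each $\mathcal I(\lambda)$ is an interval, and each of its points remains admissible for nearby $\lambda$. A partition of unity therefore gives a continuous periodic selection $\alpha(\lambda)$. Since $\mathcal I(-\lambda)=-\mathcal I(\lambda)$, the odd part of $\alpha$ is also a selection. So is a sufficiently close sine polynomial $\sum_j\alpha_j\sin j\lambda$. The filter $D=\exp(-\sum_j\alpha_jz^{-j})I$ has this argument, and is a causal multiplier. ∎

### C.2 Proof of Proposition 3.3

(i) The Riccati equation and $R+B^\top XB=I$ give, along any replay,
$$x_t'^\top Qx'_t+u_t'^\top Ru'_t+x_{t+1}'^\top Xx'_{t+1}-x_t'^\top Xx'_t=|b'_t|^2+2w_t^\top X(A_*x'_t+Bb'_t)+w_t^\top Xw_t .$$
Up to terms independent of $b'$, the vector $A_*x'_t+Bb'_t$ equals $\sum_{s\le t}A_*^{t-s}Bb'_s$. Summing over $t$ gives $\mathcal C(b')=\sum_s(|b'_s|^2-2q_s^\top b'_s)$ plus a term independent of $b'$.

(ii) Averaging the dynamics and using (2.1), we obtain
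$$\bar x_t-\mu^*=(V\bar v)_t+\Big[F^t(\bar x_0-\mu^*)+\sum_{0\le s<t}F^{t-1-s}\bar\omega_s\Big].$$
The bracket has squared norm at most $C\delta$. This proves the bound on $\mathrm{Err}_{\rm mf}$. It also proves (3.1), with $r'$ equal to $\overline A$ times the bracket.

Substituting (3.1) into $q$ and using $b^*=L(1)w^*$ gives
$$q^i_t=b^*+(G\bar v)_t+\sum_{j<T-t}L_j\omega^i_{t+j}+r_t,$$
where
$$r_t=\sum_{j<T-t}L_jr'_{t+j}-\sum_{j\ge T-t}L_j\big(w^*+(U\bar v)_{t+j}\big).$$
The first sum in $r$ has squared norm at most $C\delta$. The second has mean square at most $C\beta e^{-c(T-t)}$ at time $t$. Hence $\|r\|_T^2\le C\delta$.

By (i), $\mathrm{Gain}(b-y)=2\langle y,b-q\rangle_T-\|y\|_T^2$. The noise term in $q^i_t$ is centered and independent of $y^i_t$, so (3.2) follows. ∎

### C.3 Proof of Proposition 3.4

In this proof, $\lesssim$ hides factors polynomial in $\kappa$, and sequences are extended by zero outside $[0,T)$. We have $|b_t|\le\kappa^2$ and $\sum_t|g_t|^2\lesssim T\Omega$.

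Fix a swap deviation $(\Phi,\theta)$, and put $y_t=b_t-\Phi(1)b_t-\theta$ on $[0,T)$. The algorithm is projected gradient descent on the linear losses $(\Theta,\theta)\mapsto g_t^\top(\Theta b_t+\theta)$. Moreover, $\Theta_tb_t+\theta_t=b_t$ and $(\Phi(1),\theta)\in\mathcal V$. The standard telescoping bound (Zinkevich, 2003) gives
$$\sum_tg_t^\top y_t\le\frac{\sqrt T}2\operatorname{diam}(\mathcal V)^2+\frac1{2\sqrt T}\sum_t|g_t|^2(1+|b_t|^2)\lesssim\Omega\sqrt T .$$

The map $(\Theta,\theta)\mapsto(I-\Theta)^{-1}\theta$ is $2\kappa^3$-Lipschitz on $\mathcal V$. Hence $|b_{t+1}-b_t|\lesssim|g_t|/\sqrt T$ for $0\le t<T-1$. Including the two jumps at the endpoints,
$$\|(z-1)b\|_{\ell^2}+\|(z-1)y\|_{\ell^2}\lesssim\sqrt\Omega .$$
On $\mathbb T$, both $\|\Phi(z)-\Phi(1)\|_2$ and $\|L(z)-L(1)\|_2$ are $\lesssim|z-1|$. On $[0,T)$,
$$b-b'=y+(\Phi(1)-\Phi)b,\qquad b-q=g+(L(1)-L)w .$$
Also, $\|b-q\|_{\ell^2}+\|w\|_{\ell^2}\lesssim\sqrt{T\Omega}$. Parseval's identity and Cauchy–Schwarz therefore give
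$$\Big|\sum_t(b_t-q_t)^\top(b_t-b'_t)-\sum_tg_t^\top y_t\Big|\lesssim\Omega\sqrt T .$$
Finally, Proposition 3.3(i) and convexity give $\mathcal C(b)-\mathcal C(b')\le2\sum_t(b_t-q_t)^\top(b_t-b'_t)$. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma B.1

(i) The two deviations differ by a deterministic sequence $\phi$ with $|\phi_t|\le Ce^{-ct}$. It arises from truncating the series for $D(1)b^*$ and $\Gamma(1)w^*$ at lag $t$. At each time, $\Delta$ and $y$ have mean square $O(\beta)$, averaged over agents. By (3.2), the gains differ by at most
$$C\sqrt\beta/T+2\|\phi\|_T\|r\|_T+\|\phi\|_T^2\le C\delta .$$

(ii) By Parseval's identity and (B.1),
$$\langle Dv,\Delta\rangle=\langle D\tilde v,\tilde v\rangle+\langle D\bar v,W\bar v\rangle\ge\|D\tilde v\|^2+\|D\bar v\|^2=\|Dv\|^2 .$$
By (A.1), restricting the left side to $[0,T)$ changes it by at most $C\delta$. Hence (3.2) gives
$$\mathrm{Gain}(b-Dv)\ge\|Dv\|^2-2\|Dv\|\,\|r\|_T-C\delta\ge\tfrac12\|Dv\|^2-C\delta .\qquad∎$$

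### D.2 Proof of Lemma B.2

Consider the real Banach space of pairs of continuous Hermitian matrix functions on $\mathbb T$. The pairs $(\operatorname{Re}D,\operatorname{Re}(D^*W))$, with $D$ stable and causal, form a linear subspace. By hypothesis, it misses the open convex cone of positive definite pairs.

The Hahn–Banach and Riesz theorems give finite positive semidefinite measures $\Sigma_0,\Sigma_1$, not both zero, such that
$$\operatorname{Re}\int\operatorname{tr}\big[D^*(d\Sigma_0+W\,d\Sigma_1)\big]=0$$
for all such $D$.

Since $D$ and $W$ have real coefficients, the reflected and conjugated measures satisfy the same identity. By averaging, we may assume that both measures are symmetric. The matrices in (B.2) are then real. Taking $D=Ez^{-j}$ with an arbitrary real matrix $E$ shows that they vanish. Normalizing the total trace completes the proof. ∎

### D.3 Proof of Lemma B.3

**Part 1: construction.** Extend the noises to all $t\in\mathbb Z$. Take mutually independent centered stationary Gaussian processes $\zeta,\xi^1,\dots,\xi^N$, independent of the noises. Let $\zeta$ have density $S_1$, and let each $\xi^i$ have density $S_0-M\Psi M^*\succeq S_0/2$. Define
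$$\hat v^i=\zeta+\xi^i+M\omega^i,\qquad\hat w^i=U\zeta+\omega^i,\qquad\hat\Delta^i=W\zeta+\xi^i+M\omega^i .$$
By (B.3), $(I-UM)^{-1}=\sum_{j\ge0}(UM)^j$ is causal and bounded by $2$. Therefore
$$\nu=(I-UM)^{-1}\big[U(\bar\xi+M\bar\omega)+\overline A(zI-F)^{-1}\bar\omega\big]$$
has spectral density at most $(C'/N)I$. On all of $\mathbb Z$, set
$$b^i=b^*+\hat v^i+M\nu,\qquad w^i=w^*+\hat w^i+\nu,$$
$$x^i=(zI-A_*)^{-1}(Bb^i+w^i),\qquad u^i=-K^*x^i+b^i .$$

We check that these processes solve Problem 2.1. Let $\psi=(zI-F)^{-1}[B(\bar b-b^*)+\bar\omega]$. The definition of $\nu$ gives $\overline A\psi=U\zeta+\nu$. Hence
$$(zI-A_*)\psi=B(\bar b-b^*)+\bar w-w^*,$$
so $\psi=\bar x-\mu^*$. It follows that $w^i=\overline A\bar x+d+\omega^i$, as required.

The states and actions are adapted to the filtration generated by the whole of $\zeta$ and $\xi$ and by the noises before time $t$. Each agent follows the rule
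$$b^i=b^*+M(w^i-w^*)+(\zeta+\xi^i-MU\zeta),$$
whose last term is an exogenous signal.

The differences $b^i-b^*-\hat v^i$ and $\bar x-\mu^*-V\zeta$ have variance $O(1/N)$. This gives the bound on $\beta$ and the limits of the two errors. Likewise, $\bar b-b^*-\zeta$ has variance $O(1/N)$, and truncating $v$ to $[0,T)$ contributes $O(1/T)$. Thus
$$\|\Delta-\hat\Delta\|_T^2\le C'\delta .\tag{D.1}$$

**Part 2: regret.** Fix $i$ and $t$, and drop $i$ from the notation. The agent's history is measurable with respect to $\mathcal G_t=\sigma(b_s,w_{s-1}:s\le t)$. All variables are jointly Gaussian. So $\mathbb E[\hat\Delta_t\mid\mathcal G_t]$ is the orthogonal projection of $\hat\Delta_t$ onto the closure of the variables
$$y=\big(Y(b-b^*)+\Gamma(w-w^*)\big)_t,$$
where $Y$ is a finite causal filter and $\Gamma$ is a finite strictly causal filter.

Let $\hat y=(Y\hat v+\Gamma\hat w)_t$. The independence of $\zeta$, $\xi$ and $\omega$ gives
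$$\mathbb E|\hat y|^2\ge\tfrac12\int\operatorname{tr}(YS_0Y^*)+\int\operatorname{tr}\big[(YM+\Gamma)\Psi(YM+\Gamma)^*\big].\tag{D.2}$$
Since $y-\hat y=((YM+\Gamma)\nu)_t$ and $\Psi\succ0$, it follows that $\mathbb E|y-\hat y|^2\le(C'/N)\,\mathbb E|\hat y|^2$, uniformly in $Y$ and $\Gamma$. In particular, $\mathbb E|\hat y|^2\le4\,\mathbb E|y|^2$ for large $N$.

The cross-spectrum of $\hat\Delta$ and $\hat w$ is $WS_1U^*+M\Psi$. By the choice of $M$, it has no negative powers of $z$, so $\hat\Delta_t$ is orthogonal to $(\Gamma\hat w)_t$. The cross-spectrum of $\hat\Delta$ and $\hat v$ is $S_0+WS_1=Z+f$, and $\int fY^*=0$. By Cauchy–Schwarz and (D.2),
$$\big|\mathbb E[\hat y^\top\hat\Delta_t]\big|=\Big|\int\operatorname{tr}(ZY^*)\Big|\le\big(2\varrho\,\mathbb E|\hat y|^2\big)^{1/2}.$$
Consequently,
$$\big|\mathbb E[y^\top\hat\Delta_t]\big|\le2\big(\sqrt{2\varrho}+C'/\sqrt N\big)\big(\mathbb E|y|^2\big)^{1/2}.$$
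The projection $\Delta^\circ_t=\mathbb E[\hat\Delta_t\mid\mathcal G_t]$ therefore has mean square at most $16\varrho+C'/N$.

Every deviation $b-y$ in $\mathcal A$ satisfies $\langle y,\hat\Delta\rangle_T=\langle y,\Delta^\circ\rangle_T$. By (3.2) and (D.1),
$$\mathrm{Gain}(b-y)\le\big\|\Delta^\circ+\Delta-\hat\Delta-r\big\|_T^2\le32\varrho+C'\delta .\qquad∎$$
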